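\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}

\title{The smallest attainable bias in Roll's transaction cost model
with a martingale efficient price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roll's covariance gives an unbiased estimate of the squared half-spread $c^2$
from two returns, whatever martingale the efficient price follows. We determine
all functions of the spread that have such an estimate from $n$ returns. They
are exactly the polynomials in $c^2$ of degree less than $2^{n-1}$, so each
additional return doubles their dimension. This gives the exact minimax bias for
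every sample size. For $c$ itself, that bias is asymptotic to
$0.28017\ldots\times C2^{-n}$ on $[0,C]$, and is doubly exponentially small on
intervals that exclude zero. To account for variance, we also find the minimax
error for the average cost of $N$ securities, up to absolute constants, for all
$n$ and $N$. With volatility $\sigma$ and moderate $N$, it is of order
$\sigma n^{-1/4}(\log eN)^{-3/4}$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Estimates of transaction costs are often averaged over many securities.
Averaging reduces sampling noise but leaves bias in place. It is therefore
useful to know how much of the bias can be removed from a price history of given
length.

In the model of \citet{roll1984}, the efficient price $M_t$ and the trade price
$P_t$ satisfy $M_t=M_{t-1}+U_t$ and $P_t=M_t+cQ_t$. Here $c\geq0$ is the
half-spread and the trade directions $Q_t=\pm1$ are independent fair signs. One
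observes the returns
\begin{equation}\label{eq:yt}
Y_t=c(Q_t-Q_{t-1})+U_t,\qquad t=1,\ldots,n.
\end{equation}
The identity $\E(-Y_1Y_2)=c^2$ does not involve the law of the innovations
$U_t$. Bias enters when one takes a square root.

\citet{rana2026} study this bias for i.i.d.\ Gaussian innovations. They
eliminate the innovation variance with a characteristic function (CF) identity,
and obtain bias $O(n^{-2})$ at a frequency that depends on the unknown
parameters. They leave open whether their bias reduction is best in some natural
class. One of their variance calculations also contains the identity
$\E(Y_1Y_2^2Y_3)=2c^4$, in which the innovation variance is again absent.
Multiplying two Roll products on separate dates would have required four returns
to estimate $c^4$. This identity uses three.

This suggests the question of the present article. If the efficient price is
only known to be a martingale, which functions of $c$ can be estimated without
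bias from $n$ returns, and how close can one come for $c$ itself?

Products on separate dates reach $c^{2k}$ for $k\leq n/2$. We show that the true
range is $k<2^{n-1}$. The estimators come from an explicit recursion. For the
converse, we construct martingales under which two populations of spreads with
the same even moments in this range generate exactly the same returns. The
construction uses Harish-Chandra's integral over the orthogonal group, and its
volatility stays bounded as $n$ grows.

Section~\ref{sec:model} defines the model and gives the identities and their
converse. Section~\ref{sec:bias} derives the exact minimax bias.
Section~\ref{sec:portfolio} treats the average cost of many securities.
Sections~\ref{sec:examples} and~\ref{sec:conclusion} contain examples and the
conclusion. Related work is reviewed in Appendix~\ref{app:lit}.

\section{Model and identification}\label{sec:model}
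We call \eqref{eq:yt} a \emph{martingale Roll model} if $U_t,Q_t$ are adapted to
a filtration $(\F_t)$, $Q_0$ is a fair sign, and for $t\geq1$:
\begin{itemize}
\item $U_t$ has moments of all orders and $\E(U_t\mid\F_{t-1})=0$;
\item $Q_t$ is a fair sign, independent of the pair $(\F_{t-1},U_t)$.
\end{itemize}
The innovations need not be stationary or symmetric, and their volatility may
respond to past prices and trades. Let $\M(I,\sigma)$ be the class of these
models with $c\in I$ and
\begin{equation}\label{eq:subg}
\E(e^{sU_t}\mid\F_{t-1})\leq e^{\sigma^2s^2/2},\qquad s\in\mathbb R.
\end{equation}
It contains the Gaussian Roll models with $c\in I$ and innovation variance at
most $\sigma^2$. Throughout, $X_t=cQ_t$ and $0^0=1$.

\subsection{Higher order Roll identities}
Put $f_0=1$, and define
\[
f_{2j}(y)=\frac{\int_0^y\{z(2-z)\}^{j-1}dz}{\int_0^1\{z(2-z)\}^{j-1}dz}
\quad(j\geq1),\qquad
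f_{2j+1}(y)=\int_0^yf_{2j}(z)\,dz\quad(j\geq0).
\]
The polynomial $f_d$ has degree at most $d$ and is divisible by
$y^{\lceil d/2\rceil}$. Write it as
$f_d(y)=\sum_{l=0}^{\lfloor d/2\rfloor}\alpha_{dl}\,y^{d-l}$. Set $H_0=1$ and,
for $d\geq1$,
\begin{equation}\label{eq:H}
H_d(y_1,y_2,\ldots)
=(-1)^d\sum_{l=0}^{\lfloor d/2\rfloor}\alpha_{dl}\,y_1^{d-l}H_l(y_2,y_3,\ldots).
\end{equation}
Each step uses one variable and at least halves the index. Thus $H_d$ is
homogeneous of degree $d$ and depends only on $y_1,\ldots,y_\ell$ when
$d<2^\ell$. The case $H_2=-y_1y_2$ is Roll's product.

\begin{theorem}\label{thm:identities}
In every martingale Roll model, if $d<2^\ell$ and $t+\ell\leq n$, then
\begin{equation}\label{eq:conditional}
\E\{H_d(Y_{t+1},\ldots,Y_{t+\ell})\mid\F_t\}=X_t^d.
\end{equation}
In particular, $\E H_{2k}(Y_1,\ldots,Y_n)=c^{2k}$ for $0\leq k<2^{n-1}$.
\end{theorem}

The proof is in Appendix~\ref{app:identities}. Given the coefficients, the
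recursion evaluates $H_0,\ldots,H_d$ in $O(d^2)$ arithmetic operations.

\subsection{The converse}
Our main result shows that the range in Theorem~\ref{thm:identities} cannot be
extended, even by estimators that are not polynomials.

\begin{theorem}\label{thm:converse}
Let $C>0$ and $0\leq c_0<\cdots<c_J\leq C$. Suppose the real numbers $w_j$
satisfy
\begin{equation}\label{eq:match}
\sum_jw_jc_j^{2k}=0,\qquad 0\leq k<2^{n-1}.
\end{equation}
Then there are models in $\M(\{c_j\},\sqrt2\,C)$, $0\leq j\leq J$, with bounded
innovations, whose laws $\PP_j$ of $(Y_1,\ldots,Y_n)$ satisfy
\begin{equation}\label{eq:cancel}
\sum_jw_j\PP_j=0.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:converse}. To interpret the result, take $w$
to be the difference of two finitely supported distributions of spreads. By
Theorems~\ref{thm:identities} and~\ref{thm:converse}, the two populations can
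generate the same law of $n$ returns if and only if they share the moments
$c^{2k}$ for $k<2^{n-1}$.

In the construction, the law of $U_t$ depends on past trade signs. This feedback
can be removed at the price of a larger volatility.

\begin{proposition}\label{prop:independent}
Under \eqref{eq:match}, identity \eqref{eq:cancel} also holds for some
martingale Roll models with half-spreads $c_j$ in which $(U_1,\ldots,U_n)$ is
bounded and independent of $(Q_0,\ldots,Q_n)$.
\end{proposition}

The proof is in Appendix~\ref{app:independent}.

\section{The exact minimax bias}\label{sec:bias}
Fix $I=[c_-,C]$ with $0\leq c_-<C$, and let $\sigma\geq\sqrt2\,C$. This covers
the usual situation for daily data, where volatility dominates the spread. For a
function $\psi$ on $I$, define
\[
B_n(\psi)=\inf_g\sup_{\M(I,\sigma)}|\E g(Y_1,\ldots,Y_n)-\psi(c)|,\qquad
\delta_K(\psi;I)=\inf_{\deg p<K}\sup_{c\in I}|p(c^2)-\psi(c)|.
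\]
The first infimum is over all Borel functions that are integrable throughout the
class. The second is over polynomials.

\begin{theorem}\label{thm:bias}
Let $n\geq1$. A function $\psi$ has an unbiased estimator on $\M(I,\sigma)$ if
and only if it is a polynomial in $c^2$ of degree less than $2^{n-1}$. For every
continuous $\psi$,
\begin{equation}\label{eq:exact}
B_n(\psi)=\delta_{2^{n-1}}(\psi;I).
\end{equation}
If $\sum_kp_kc^{2k}$ is the best approximation, then $\sum_kp_kH_{2k}$ attains
this bias. For $\psi(c)=c$, as $n\to\infty$,
\begin{equation}\label{eq:asymptotic}
\begin{aligned}
B_n&\sim\beta_*C\,2^{-n}&&\text{if }c_-=0,\\
B_n&\asymp2^{-3n/2}\left(\frac{C-c_-}{C+c_-}\right)^{2^{n-1}}&&\text{if }c_->0.
\end{aligned}
\end{equation}
Here $\beta_*\approx0.28017$ is Bernstein's constant, and the constants in
$\asymp$ depend only on $I$.
\end{theorem}

The proof is in Appendix~\ref{app:bias}. The optimal estimator needs the
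interval $I$, but no pilot sample and no estimate of volatility. By
Proposition~\ref{prop:independent}, the theorem also holds for the class of all
bounded martingales independent of the trade signs.

Theorem~\ref{thm:bias} concerns bias alone. Its estimator has high degree and
can have a very large variance. We next determine how much bias reduction is
useful once variance is counted.

\section{Average costs of many securities}\label{sec:portfolio}
Consider $N$ independent securities with $n$ returns each. Security $i$ follows
its own model in $\M([0,C],\sigma)$, with half-spread $c_i$. We wish to estimate
$\bar c=N^{-1}\sum_ic_i$. The minimax root mean square error is
\[
R(n,N)=\inf_T\sup\{\E(T-\bar c)^2\}^{1/2},
\]
where $T$ may use all $nN$ returns. Let $R_G(n,N)\leq R(n,N)$ be the same
quantity when all innovations are known to be i.i.d.\ $N(0,\sigma^2)$ and
independent of the signs. Write
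\[
\nu=\frac{nC^4}{\sigma^4},\qquad L=\log(eN),\qquad
r=\begin{cases}
\nu^{-1/4}L^{-3/4},&L\leq\nu,\\
\min\{1,\ L^{-1}\log(eL/\nu)\},&L>\nu.
\end{cases}
\]

\begin{theorem}\label{thm:portfolio}
There are absolute constants $A_1,A_2>0$ such that, for all $n,N\geq1$ and
$\sigma\geq\sqrt2\,C$,
\[
A_1C(r+2^{-n})\leq R(n,N)\leq A_2C(r+2^{-n}),\qquad R_G(n,N)\geq A_1Cr.
\]
For fixed $n$, $R(n,N)\to\delta_{2^{n-1}}(c;[0,C])$ as $N\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:portfolio}. The estimator approximates $c$ by
a polynomial in $c^2$ of degree about $(r+2^{-n})^{-1}$, estimates this
polynomial without bias for each security, and averages.

For $L\leq\nu$, the error has order
\[
\sigma\,n^{-1/4}(\log eN)^{-3/4}.
\]
The usual averages do not gain this logarithmic factor. At zero spread,
Theorems~2 and~3 of \citet{rana2026} and Fatou's lemma give bias at least of
order $n^{-1/8}$ for their clipped CF estimator at a fixed frequency, and
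$n^{-1/4}$ for Roll's estimator. These biases persist for every $N$.

The theorem also measures the value of the Gaussian assumption. If $L\leq2^n$,
then $r\geq2^{-n}$, so $R$ and $R_G$ have the same order. Knowing the innovation
law therefore improves the minimax error by at most a constant factor, unless
$N$ is doubly exponential in $n$.

\section{Examples}\label{sec:examples}
\subsection{Two returns}
On $[0,C]$, the error $C/8+c^2/C-c$ attains its extreme values $\pm C/8$
alternately at $0,C/2,C$. Hence $C/8-Y_1Y_2/C$ has maximal bias $C/8$, and no
function of two returns does better.

\subsection{Three returns}
The recursion gives
\[
H_4=\tfrac12\bigl(y_1^3y_2-3y_1^2y_2y_3\bigr),\qquad
H_6=\tfrac18\bigl(10y_1^3y_2^2y_3+15y_1^4y_2y_3-3y_1^5y_2\bigr).
\]
To check the second formula directly, put $a_j=\E(U_1-cQ_0)^j$. Conditioning
backwards in time gives
\[
\begin{aligned}
\E(Y_1^3Y_2^2Y_3)&=6a_2c^4+2c^6,\\
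\E(Y_1^4Y_2Y_3)&=-a_4c^2-6a_2c^4-c^6,\\
\E(Y_1^5Y_2)&=-5a_4c^2-10a_2c^4-c^6.
\end{aligned}
\]
Both unknown moments cancel, and $\E H_6=c^6$. No function of three returns is
unbiased for $c^8$. A fourth return gives all even powers through $c^{14}$.

\section{Conclusion}\label{sec:conclusion}
Under the martingale hypothesis, $n$ returns give unbiased estimates of a space
of functions of the spread of dimension exactly $2^{n-1}$. The smallest bias for
any other continuous function is its distance from this space. For $c$ itself,
this distance is also the minimax error that remains in an arbitrarily large
cross section.

The results retain Roll's assumption of independent fair signs and require
$\sigma\geq\sqrt2\,C$ for sharpness. Theorem~\ref{thm:portfolio} also assumes
independent securities. Its constants are conservative, and we report no
experiments and claim no numerical gain at a particular sample size.

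\appendix

\section{Literature Review}\label{app:lit}
\citet{harris1990} studies the small sample bias of Roll's estimator.
\citet{jahan2023} document that daily spread measures have a bias related to
volatility. \citet{rana2026} is the closest work on bias correction. Their
estimators keep variance of order $1/n$ at a fixed positive spread, whereas
Theorem~\ref{thm:bias} imposes no variance constraint. These papers analyze
particular estimators. We know of no earlier bound on the bias of all spread
estimators.

\citet{chen2017} and \citet{chen2019} use characteristic functions to identify
and estimate the spread when the innovation law is unknown. \citet{jacod2017}
and \citet{li2022} estimate moments of microstructure noise of arbitrary order
from high frequency data. Their estimation results are asymptotic in the length
of one price record. Our identities are exact for a fixed number of returns.

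Removing nuisance distributions by moment restrictions is the principle of
functional differencing \citep{bonhomme2012}. \citet{bonhomme2025} characterize
such restrictions in panel models with feedback. \citet{davezies2021} use
Chebyshev approximation to bound average effects in fixed effects logit models.
The contribution here is the complete solution for Roll's model.

Polynomial approximation and moment matching for nonsmooth functionals are due
to \citet{lepski1999} and \citet{cai2011}, and the proof of
Theorem~\ref{thm:portfolio} follows their method. Cai and Low obtain the rate
$\log\log N/\log N$ for the average absolute value of bounded normal means with
known variance. \citet{vinayak2019} find a logarithmic gain and an error floor
for populations of binomial parameters.

Two classical tools appear in our constructions. Up to scaling, the $f_{2j}$ are
the maximally flat filter polynomials used by \citet{daubechies1988}. The
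orthogonal group integral is a case of the formula of \citet{hc1957}; see
\citet[Section~6]{mcswiggen2018}.

\section{Technical lemmas}\label{app:technical}

\subsection{Divided differences and approximation}\label{app:approx}
For $0\leq c_0<\cdots<c_K$, the divided difference weights
\begin{equation}\label{eq:dd}
v_j=\prod_{i\ne j}(c_j^2-c_i^2)^{-1}
\end{equation}
have signs $(-1)^{K-j}$ and satisfy $\sum_jv_jc_j^{2k}=0$ for $k<K$.

For continuous $\psi$, Chebyshev's alternation theorem gives $K+1$ points of $I$
at which the best approximation error equals $\pm\delta_K(\psi;I)$ with
alternating signs. A multiple $w$ of \eqref{eq:dd} at these points therefore
satisfies
\begin{equation}\label{eq:dual}
\sum_j|w_j|=1,\qquad\sum_jw_jc_j^{2k}=0\quad(k<K),\qquad
\sum_jw_j\psi(c_j)=\delta_K(\psi;I).
\end{equation}

Bernstein's theorem states that the error of best approximation to $|x|$ on
$[-1,1]$ in degree $2K$ is asymptotic to $\beta_*/(2K)$; see
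\citet[Section~3.1]{cai2011}. The best approximation is even. Hence, for some
absolute $\kappa>0$,
\begin{equation}\label{eq:bernstein}
\delta_K(c;[0,h])\sim\frac{\beta_*h}{2K},\qquad
\delta_K(c;[0,h])\geq\frac{\kappa h}{K}\quad(K\geq1).
\end{equation}

\subsection{Noise that preserves moment cancellation}
The next lemma is the main step in Theorem~\ref{thm:converse}.

\begin{lemma}\label{lem:noise}
Let $0\leq c_0<\cdots<c_J\leq C$ and $k\geq1$. Suppose
$\sum_ja_jc_j^{2l}=0$ for $0\leq l<k$. There are random variables $Z_j$ with
$|Z_j|\leq kC$ and $\E e^{sZ_j}\leq e^{C^2s^2/2}$ for all real $s$, such that
\begin{equation}\label{eq:noise}
\sum_ja_j\E\{h(Z_j+c_jQ)(c_jQ)^l\}=0,\qquad0\leq l<k,
\end{equation}
for every bounded Borel $h$. Here $Q$ is an independent fair sign. The laws of
the $Z_j$ can be chosen as Borel functions of $a$.
\end{lemma}

\begin{proof}
\emph{Step 1: a family of laws.}
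For $b\in[0,C]^k$, let $\Lambda(b)$ be the block diagonal matrix with blocks
$b_i\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Let $O$ be Haar
distributed on the full orthogonal group $O(2k)$. Put
$\zeta_i=(O\Lambda(b)O^{\mathsf T})_{2i-1,2i}$, so that $|\zeta_i|\leq C$. Write
$\Delta(b^2)=\prod_{i<l}(b_l^2-b_i^2)$. Harish-Chandra's formula for $O(2k)$
states that, when the denominator is nonzero,
\begin{equation}\label{eq:HC}
\Phi(b;\boldsymbol s):=\E e^{\sum_is_i\zeta_i}
=\Bigl\{\prod_{i=0}^{k-1}(2i)!\Bigr\}
\frac{\det[\cosh(b_is_l)]_{i,l=1}^k}{\Delta(b^2)\Delta(\boldsymbol s^2)}.
\end{equation}
Set $Z(b)=\zeta_1+\cdots+\zeta_k$, so that $|Z(b)|\leq kC$.

\emph{Step 2: the exponential moment.}
Expand $\cosh$ in \eqref{eq:HC} and apply the Cauchy--Binet formula. In terms of
Schur polynomials $S_\mu$, indexed by partitions with at most $k$ parts,
\[
\Phi(b;\boldsymbol s)=\sum_\mu S_\mu(b^2)S_\mu(\boldsymbol s^2)
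\prod_{i=1}^k\frac{\{2(k-i)\}!}{\{2(\mu_i+k-i)\}!}.
\]
By continuity, this also holds when coordinates coincide. For each cell $(i,j)$
of $\mu$, let $q_{ij}=k-i+j\geq1$. The last product equals
\[
\prod_{(i,j)\in\mu}\frac1{2q_{ij}(2q_{ij}-1)}
\leq2^{-|\mu|}\prod_{(i,j)\in\mu}q_{ij}^{-2}.
\]
Let $h_\mu$ be the product of the hook lengths. We use three standard facts
\citep[Chapter~I]{macdonald1995}: $S_\mu$ has nonnegative coefficients,
$S_\mu(1,\ldots,1)=h_\mu^{-1}\prod q_{ij}$, and the sum of $h_\mu^{-2}$ over all
partitions of $m$ is $1/m!$. They give
\[
\E e^{sZ(b)}=\Phi(b;s,\ldots,s)
\leq\sum_\mu\frac{(C^2s^2/2)^{|\mu|}}{h_\mu^2}\leq e^{C^2s^2/2}.
\]

\emph{Step 3: divided difference weights.}
Suppose $J=k$ and $a=v$, as in \eqref{eq:dd}. Let $c_{-j}$ be the vector of
spreads with $c_j$ omitted, and take $Z_j=Z(c_{-j})$. For $s_1,\ldots,s_k$ with
distinct squares, consider
\[
G(z)=\sum_{j=0}^kv_j\Phi(c_{-j};\boldsymbol s)\cosh(c_jz).
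\]
We have $\Delta(c_{-j}^2)=|v_j|\Delta(c_0^2,\ldots,c_k^2)$. By \eqref{eq:HC} and
expansion along the last column, $G(z)$ is a constant multiple of the
determinant with rows
\[
\bigl(\cosh(c_js_1),\ldots,\cosh(c_js_k),\cosh(c_jz)\bigr),\qquad0\leq j\leq k.
\]
Thus $G$ vanishes at $s_1,\ldots,s_k$. By Rolle's theorem, each $G^{(l)}$ with
$l<k$ has a zero in $[\min_is_i,\max_is_i]$. Let all $s_i$ tend to a given
$s\in\mathbb R$. Since $\Phi$ is continuous,
\[
\sum_jv_j\,\E e^{sZ_j}\,\E\{(c_jQ)^le^{sc_jQ}\}=0,\qquad0\leq l<k.
\]
This is \eqref{eq:noise} for $h(y)=e^{sy}$. A compactly supported finite signed
measure is determined by its Laplace transform, so \eqref{eq:noise} holds for
all $h$.

\emph{Step 4: general weights.}
If $a\ne0$, its nonzero entries change sign at least $k$ times. Otherwise some
polynomial $p$ of degree less than $k$ would satisfy $a_jp(c_j^2)>0$ whenever
$a_j\ne0$, contrary to the hypothesis.

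Take the lexicographically first $k+1$ indices with alternating signs. One of
the two vectors $\pm v$ supported on these indices has the signs of $a$ there.
Subtract the largest multiple of it that reverses no sign of $a$. The remainder
satisfies the hypothesis and has smaller support. Repeating gives a finite
decomposition $a=\sum_ma^{(m)}$ into multiples of divided difference vectors,
with $a_j^{(m)}/a_j\geq0$ if $a_j\ne0$, and $a_j^{(m)}=0$ if $a_j=0$.

For $a_j\ne0$, let the law of $Z_j$ be the mixture of the laws from Step~3 with
probabilities $a_j^{(m)}/a_j$. Put $Z_j=0$ otherwise. Identity \eqref{eq:noise}
follows by summing over $m$, and both bounds survive mixing. Every operation is
Borel in $a$.
\end{proof}

\section{Proofs of identification and the minimax bias}

\subsection{Proof of Theorem~\ref{thm:identities}}\label{app:identities}
\begin{proof}
The function $z(2-z)$ is symmetric about $1$, and $f_{2j}(1)=1$. This gives the
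first identity below, and integration in $z$ gives the second:
\[
f_{2j}(1+z)+f_{2j}(1-z)=2,\qquad f_{2j+1}(1+z)-f_{2j+1}(1-z)=2z.
\]
Let $F_d(y,x)=\sum_l\alpha_{dl}y^{d-l}x^l$, which equals $x^df_d(y/x)$ for
$x\ne0$. Taking $z=a/c$ yields
\begin{equation}\label{eq:average}
\frac{F_d(a+c,c)+F_d(a-c,-c)}2=
\begin{cases}c^d,&d\text{ even},\\ac^{d-1},&d\text{ odd}.\end{cases}
\end{equation}
This polynomial identity also holds at $c=0$.

We prove \eqref{eq:conditional} by induction on $\ell$. For $\ell=0$ we have
$d=0$, and the claim is trivial. If $1\leq d<2^\ell$, every index $l$ in
\eqref{eq:H} is less than $2^{\ell-1}$. The induction hypothesis gives
\[
\E\{H_d(Y_{t+1},\ldots,Y_{t+\ell})\mid\F_{t+1}\}=(-1)^dF_d(Y_{t+1},X_{t+1}).
\]
Write $Y_{t+1}=A+X_{t+1}$ with $A=U_{t+1}-X_t$, and average over $Q_{t+1}$ given
$(\F_t,U_{t+1})$. By \eqref{eq:average}, the result is $c^d=X_t^d$ for even $d$,
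and $-Ac^{d-1}$ for odd $d$. In the second case, $\E(A\mid\F_t)=-X_t$ gives the
conditional mean $X_tc^{d-1}=X_t^d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
\begin{proof}
We construct all the models together, one date at a time, using auxiliary signs
$\xi_t$. Write $\E_j$ for expectation in model $j$, where $X_t=c_jQ_t$. Let
$\F_t$ be generated by all variables drawn through date $t$, and put
$\Pi_t=(\xi_1,Y_1,\ldots,\xi_t,Y_t)$. We maintain the property
\begin{equation}\label{eq:invariant}
\sum_jw_j\E_j\{h(\Pi_t)X_t^l\}=0
\quad\text{for all bounded Borel $h$ and }0\leq l<2^{n-t}.
\end{equation}
At $t=0$, the history is empty. The odd moments of $X_0$ vanish, and the even
moments cancel by \eqref{eq:match}.

Suppose \eqref{eq:invariant} holds at date $t-1$, and let $k=2^{n-t}$. In each
model, draw $\xi_t$ with
\[
\Pr(\xi_t=\epsilon\mid\F_{t-1})=\tfrac12(1-\epsilon X_{t-1}/C),
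\qquad\epsilon=\pm1.
\]
For $l<k$, both $2l$ and $2l+1$ are less than $2^{n-t+1}$. Therefore
\begin{multline}\label{eq:half}
\sum_jw_jc_j^{2l}\,\E_j\{h(\Pi_{t-1})\mathbf 1(\xi_t=\epsilon)\}\\
=\tfrac12\sum_jw_j\E_j\bigl\{h(\Pi_{t-1})
\bigl(X_{t-1}^{2l}-\epsilon X_{t-1}^{2l+1}/C\bigr)\bigr\}=0.
\end{multline}
Let $\eta_j$ be the law of $(\Pi_{t-1},\xi_t)$ in model $j$. Put
$\eta=\sum_j\eta_j$ and $a_j(z)=w_j(d\eta_j/d\eta)(z)$. By \eqref{eq:half}, the
vector $a(z)$ satisfies the hypothesis of Lemma~\ref{lem:noise} for
$\eta$-almost every $z$. Set $a(z)=0$ on the exceptional set.

In model $j$, given $(\F_{t-1},\xi_t)$, draw $Z_t$ from the $j$th law that the
lemma assigns to $a(\Pi_{t-1},\xi_t)$. Then draw an independent fair sign $Q_t$,
and set
\[
U_t=X_{t-1}+C\xi_t+Z_t,\qquad\text{so that}\qquad Y_t=C\xi_t+Z_t+c_jQ_t.
\]
For $z=(\pi,\epsilon)$, write $\E_j^z$ for conditional expectation given
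$(\Pi_{t-1},\xi_t)=z$. The sum in \eqref{eq:invariant} at date $t$ equals
\[
\int\sum_ja_j(z)\,\E_j^z\{h(z,C\epsilon+Z_t+c_jQ_t)(c_jQ_t)^l\}\,d\eta(z).
\]
For $l<k$, the integrand vanishes by \eqref{eq:noise}. This completes the
induction. The case $t=n$, $l=0$ gives \eqref{eq:cancel}.

It remains to check the innovations, which are bounded by construction. Given
$\F_{t-1}$, the variable $X_{t-1}+C\xi_t$ has mean zero and lies in an interval
of length $2C$. Hoeffding's lemma bounds its conditional moment generating
function by $e^{C^2s^2/2}$. Given $(\F_{t-1},\xi_t)$, the same bound holds for
$Z_t$. Hence $\E_j(e^{sU_t}\mid\F_{t-1})\leq e^{C^2s^2}$ for all $s$. This is
\eqref{eq:subg} with $\sigma=\sqrt2\,C$, and it implies
$\E_j(U_t\mid\F_{t-1})=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:independent}}\label{app:independent}
\begin{proof}
For $u\in\mathbb R^n$, put $u_0=u_{n+1}=0$, and let
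$E_t=\{u:u_t=\cdots=u_n=0\}$. By uniqueness of Laplace transforms, a bounded
vector is a martingale difference sequence in its own filtration if its moment
generating function $m$ satisfies $\partial m/\partial u_t=0$ on $E_t$ for every
$t$.

Let $\varphi_j(u)=\E_je^{u\cdot Y}$ in the models of Theorem~\ref{thm:converse},
and put
\[
d_j^\pm(u)=\prod_{t=0}^n\cosh\{c_j(u_t\pm u_{t+1})\}.
\]
These are the moment generating functions of the vectors
$(c_j(Q_t\pm Q_{t-1}))_{t=1}^n$. On $E_t$,
\[
\frac{\partial\varphi_j}{\partial u_t}
=-\E_j(X_{t-1}e^{u\cdot Y})=-c_j\tanh(c_ju_{t-1})\varphi_j,\qquad
\frac{\partial d_j^\pm}{\partial u_t}=\pm c_j\tanh(c_ju_{t-1})d_j^\pm.
\]
The first formula uses $\E_j(Y_t\mid\F_{t-1})=-X_{t-1}$ and then averages over
$Q_{t-1}$. Consequently
\[
m_j=\varphi_j\,d_j^+\prod_{i\ne j}d_i^+d_i^-
\]
is the moment generating function of a bounded martingale difference sequence.
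Use this sequence as the innovations of model $j$, with fresh independent signs.
The returns then have moment generating function
$m_jd_j^-=\varphi_j\prod_id_i^+d_i^-$. The product does not depend on $j$, and
$\sum_jw_j\varphi_j=0$. This proves \eqref{eq:cancel} for the new models.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
\begin{proof}
Let $K=2^{n-1}$. Theorem~\ref{thm:identities} gives an unbiased estimator of
$p(c^2)$ whenever $\deg p<K$. Hence $B_n(\psi)\leq\delta_K(\psi;I)$.

Conversely, apply Theorem~\ref{thm:converse} to the weights \eqref{eq:dd} at any
$K+1$ points of $I$. Every estimator satisfies $\sum_jv_j\E_jg=0$. If $g$ is
unbiased for $\psi$, all divided differences of order $K$ of
$\lambda\mapsto\psi(\sqrt\lambda)$ vanish. This function is then a polynomial of
degree less than $K$. For continuous $\psi$, the weights \eqref{eq:dual} give
\[
\delta_K(\psi;I)=\sum_jw_j\{\psi(c_j)-\E_jg\}\leq\max_j|\E_jg-\psi(c_j)|.
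\]
This proves \eqref{eq:exact}. The first line of \eqref{eq:asymptotic} follows
from \eqref{eq:bernstein}.

For the second line, put $q=(C-c_-)/(C+c_-)<1$ and write
$c=\frac12(C+c_-)|1-qe^{i\theta}|$. Then $c^2$ is affine in $\cos\theta$, so the
approximating functions are the cosine polynomials of degree less than $K$.
Write $\sqrt{1-z}=1-\sum_{j\geq1}b_jz^j$. The $b_j$ are positive and decreasing,
with $b_j\asymp j^{-3/2}$. For $k\geq1$, the $k$th Fourier coefficient of
$|1-qe^{i\theta}|$ is
\[
-q^k\Bigl(b_k-\sum_{j\geq1}b_jb_{j+k}q^{2j}\Bigr).
\]
Its modulus lies between $q^kb_k\sqrt{1-q^2}$ and $q^kb_k$. The approximation
error is at least the modulus of coefficient $K$, and at most twice the sum of
the moduli for $k\geq K$. Both have order $K^{-3/2}q^K$.
\end{proof}

\section{Proofs for average costs}\label{app:average}
Rescale so that $C=1$. Then $\sigma^2\geq2$ and $\nu=n/\sigma^4\leq n/4$. Write
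$\lambda=c^2$, and let $\|\cdot\|_2$ denote the $L^2$ norm.

\subsection{Variance bounds}
For $n\geq2$, let $m=\lfloor n/2\rfloor$ and $W_i=-Y_{2i-1}Y_{2i}$,
$1\leq i\leq m$. Let $e_k$ be the $k$th elementary symmetric polynomial. For a
polynomial $p$ of degree at most $m$, define
\[
S[p]=\sum_k\frac{p^{(k)}(0)}{k!}\binom mk^{-1}e_k(W_1,\ldots,W_m).
\]

\begin{lemma}\label{lem:ustat}
Throughout $\M([0,1],\sigma)$, we have $\E S[p]=p(\lambda)$ and
\[
\|S[p]-p(\lambda)\|_2\leq\sum_{k\geq1}\frac{|p^{(k)}(\lambda)|}{k!}
\left(\frac{12k}\nu\right)^{k/2}.
\]
\end{lemma}

\begin{proof}
We have $\E(W_i\mid\F_{2i-2})=\lambda$. Since
$\E(Y_t^2\mid\F_{t-1})\leq\sigma^2+2\leq2\sigma^2$, also
$\E(W_i^2\mid\F_{2i-2})\leq4\sigma^4$. Put
$e_{k,i}=e_k(W_1-\lambda,\ldots,W_i-\lambda)$. In the recursion
\[
e_{k,i}=e_{k,i-1}+(W_i-\lambda)e_{k-1,i-1},
\]
the last term is a martingale difference. Induction and Pascal's rule give
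$\E e_{k,m}=0$ and $\E e_{k,m}^2\leq(4\sigma^4)^k\binom mk$ for $k\geq1$. Moreover,
\[
S[p]=\sum_k\frac{p^{(k)}(\lambda)}{k!}\binom mk^{-1}e_{k,m}.
\]
Indeed, both sides are symmetric, are affine in each $W_i$, and agree when all
$W_i$ are equal. Now use the triangle inequality, $\binom mk\geq(m/k)^k$, and
$m\geq n/3$.
\end{proof}

\begin{lemma}\label{lem:powers}
Suppose $L>\nu$, $1\leq k\leq L$, and $k<2^{n-1}$. There is an unbiased estimator
$\widehat\lambda_k$ of $\lambda^k$ with
$\|\widehat\lambda_k\|_2\leq(192L/\nu)^{2k}$ throughout $\M([0,1],\sigma)$.
\end{lemma}

\begin{proof}
For $k\leq m$, Lemma~\ref{lem:ustat} gives
$\|S[\lambda^k]\|_2\leq(1+\sqrt{12k/\nu})^k$, which suffices.

For $k>m$, we first bound $H_d$. The denominator defining $f_{2j}$ is at least
$\int_0^1z^{j-1}dz=1/j$. The absolute coefficients of its numerator sum to at
most $3^{j-1}/j$. Hence those of $f_d$ sum to at most $3^{d/2}$. By induction in
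\eqref{eq:H}, those of $H_d$ sum to at most $3^d$.

Condition \eqref{eq:subg} gives $\E(U_t^{2d}\mid\F_{t-1})\leq2(2\sigma^2)^dd!$.
The conditional $L^{2d}$ norm of any future return is therefore at most
$2\sigma\sqrt d+2\leq4\sigma\sqrt d$. H\"older's inequality, applied to each
monomial, yields
\begin{equation}\label{eq:Hnorm}
\E\{H_d(Y_{t+1},\ldots)^2\mid\F_t\}^{1/2}\leq(12\sigma\sqrt d)^d.
\end{equation}

Choose the least $\ell\geq2$ with $\lfloor n/\ell\rfloor(2^{\ell-1}-1)\geq k$.
Then $3\leq\ell\leq n$. Minimality and $\ell-1\leq2^{\ell/2}$ give
\[
k>\frac{n}{2(\ell-1)}\,2^{\ell-3}\geq\frac{n2^{\ell/2}}{16}.
\]
Write $k$ as a sum of $\lfloor n/\ell\rfloor$ integers $0\leq k_i<2^{\ell-1}$.
Let $\widehat\lambda_k$ be the product of the $H_{2k_i}$, evaluated on successive
blocks of $\ell$ returns. Conditioning backwards, \eqref{eq:conditional} shows
that it is unbiased, and \eqref{eq:Hnorm} gives
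\[
\|\widehat\lambda_k\|_2\leq(12\sigma2^{\ell/2})^{2k}
\leq(192\sigma k/n)^{2k}\leq(192L/\nu)^{2k}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:portfolio}}\label{app:portfolio}
\begin{proof}
\emph{The approximating polynomial.}
Let $T_j$ be the Chebyshev polynomials. Truncating the Chebyshev series of $|x|$
\citep[equation~(23)]{cai2011} and putting $\lambda=x^2$ gives
\[
g_K(\lambda)=\frac2\pi+\frac4\pi\sum_{j=1}^K
\frac{(-1)^{j+1}}{4j^2-1}T_j(2\lambda-1),\qquad
\sup_{[0,1]}|g_K(\lambda)-\sqrt\lambda|\leq\frac1K.
\]
On $[-1,1]$ we have $|T_j^{(k)}|\leq T_j^{(k)}(1)\leq j^{2k}/k!$. Since
$4j^2-1\geq3j^2$,
\begin{equation}\label{eq:derivative}
\sup_{[0,1]}|g_K^{(k)}|\leq\frac{(2K^2)^k}{K\,k!},\qquad k\geq1.
\end{equation}
We average unbiased estimators of $g_K(c_i^2)$, so the bias is at most $1/K$. If
a choice below gives $K=0$, then $r+2^{-n}$ exceeds an absolute constant, and
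the estimator $T=0$ suffices.

\emph{Upper bound for $L\leq\nu$.}
Take $K=\lfloor\nu^{1/4}L^{3/4}/8\rfloor\leq m$ and use $S[g_K]$. Put
$z=12K^2/\sqrt\nu\leq\frac3{16}L^{3/2}$. Lemma~\ref{lem:ustat},
\eqref{eq:derivative}, and $k^k\leq e^kk!$ bound its standard deviation by
\[
\frac1K\sum_{k\geq1}\frac{z^k}{(k!)^{3/2}}
\leq\frac1K\Bigl(\sum_{k\geq0}\frac{z^{2k/3}}{k!}\Bigr)^{3/2}
=\frac1K\exp\bigl(\tfrac32z^{2/3}\bigr)\leq\frac{e^{L/2}}K.
\]
The average over $N$ securities has standard deviation at most $\sqrt e/K$. Its
root mean square error is at most $2/K\leq32r$.

\emph{Upper bound for $L>\nu$.}
Put $y=eL/\nu>e$ and
\[
K=\min\bigl\{2^{n-1}-1,\ \lfloor L/(56\log y)\rfloor\bigr\}.
\]
Replace each power $\lambda^k$ in $g_K$ by $\widehat\lambda_k$. By
\eqref{eq:derivative} and $|g_K(0)|\leq1$, the absolute coefficients of $g_K$ sum
to at most $\sum_k(2K^2)^k/(k!)^2\leq e^{3K}$. The resulting estimator has $L^2$
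norm at most
\[
e^{3K}(192L/\nu)^{2K}\leq y^{14K}\leq e^{L/4}.
\]
The average has standard deviation at most $e^{1/2-L/4}\leq3/L\leq3/K$. Its root
mean square error is at most $4/K\leq448(r+2^{-n})$.

\emph{The Gaussian lower bound.}
Fix $0<h\leq1$ and $K\geq1$, and take the weights \eqref{eq:dual} for $\psi(c)=c$
on $[0,h]$. Twice their positive and negative parts are probability measures
$\pi_+,\pi_-$. They share the moments $c^{2k}$ for $k<K$, and their means differ
by at least $2\kappa h/K$.

Let $\ell_c$ be the likelihood ratio of the Gaussian model with half-spread $c$
against $c=0$. Let $D=(Q_t-Q_{t-1})_{t=1}^n$, and let $D'$ be an independent
copy. Gaussian integration and symmetry give
\[
\E_0(\ell_c\ell_{c'})=\E e^{cc'D\cdot D'/\sigma^2}
=\sum_{k\geq0}\frac{\E(D\cdot D')^{2k}}{(2k)!\,\sigma^{4k}}(cc')^{2k}.
\]
Given $D'$, the variable $D\cdot D'$ is a weighted sum of independent signs whose
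squared weights sum to at most $16n$. Khintchine's inequality gives
$\E(D\cdot D')^{2k}\leq(2k-1)!!\,(16n)^k$. The total variation distance $\tau$
between the two mixtures of Gaussian models therefore satisfies
\[
4\tau^2\leq\E_0\Bigl\{\int\ell_c\,d(\pi_+-\pi_-)\Bigr\}^2
\leq\sum_{k\geq K}\frac{(8\nu h^4)^k}{k!}.
\]
If $\theta=8e\nu h^4/K\leq1/2$, this implies $\tau\leq\theta^{K/2}$.

Draw the $N$ spreads independently from $\pi_+$, or independently from $\pi_-$.
Clipping an estimator to $[0,h]$ does not increase its error. Its two
expectations then differ by at most $hN\tau$, while those of $\bar c$ differ by
at least $2\kappa h/K$. Hence
\begin{equation}\label{eq:lower}
NK\tau\leq\kappa\quad\Longrightarrow\quad R_G(n,N)\geq\frac{\kappa h}{2K}.
\end{equation}
Fix an absolute constant $A\geq8e^3$ such that $xe^{-x/8}\leq\kappa$ for
$x\geq A$.

If $L\leq\nu$, take $h=(L/\nu)^{1/4}$ and $K=\lceil AL\rceil$. Then
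$\theta\leq e^{-2}$, so $NK\tau\leq Ke^{L-K}\leq\kappa$.

If $L>\nu$, take $h=1$ and $K=\lceil A(1+L/\log y)\rceil$. Then
$\theta\leq8e^2(\log y)/(Ay)\leq y^{-1/2}/2$, so $\tau\leq y^{-K/4}$. Also
$N\leq e^L\leq y^{K/8}$. Thus $NK\tau\leq Ky^{-K/8}\leq\kappa$.

In both cases $h/K\geq r/(4A)$, and \eqref{eq:lower} gives
$R_G(n,N)\geq\kappa r/(8A)$.

\emph{The error that remains as $N\to\infty$.}
Now take $h=1$ and $K=2^{n-1}$, and assign to each spread its model from
Theorem~\ref{thm:converse}. Under independent draws from $\pi_+$ or from
$\pi_-$, the whole data set has the same law. The two means of $\bar c$ differ by
$2\delta_K(c;[0,1])$. Hence, for every $N$,
\[
R(n,N)\geq\delta_K(c;[0,1])\geq2\kappa\,2^{-n}.
\]
Together with $R\geq R_G$, this proves the lower bound. Finally, the estimator of
Theorem~\ref{thm:bias} has uniformly bounded variance for fixed $n$, by
\eqref{eq:Hnorm}. Its average has mean square error at most
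$\delta_K(c;[0,1])^2+O(1/N)$, which proves the limit.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bonhomme(2012)]{bonhomme2012}
S.~Bonhomme. Functional differencing. \emph{Econometrica}, 80, 2012.

\bibitem[Bonhomme et~al.(2025)]{bonhomme2025}
S.~Bonhomme, K.~Dano, and B.~S. Graham. Moment restrictions for nonlinear panel
data models with feedback. arXiv:2506.12569, 2025.

\bibitem[Cai and Low(2011)]{cai2011}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and
optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39,
2011.

\bibitem[Chen et~al.(2017)]{chen2017}
X.~Chen, O.~Linton, and Y.~Yi. Semiparametric identification of the bid--ask
spread in extended Roll models. \emph{Journal of Econometrics}, 200, 2017.

\bibitem[Chen et~al.(2019)]{chen2019}
X.~Chen, O.~Linton, S.~Schneeberger, and Y.~Yi. Semiparametric estimation of the
bid--ask spread in extended Roll models. \emph{Journal of Econometrics}, 208,
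2019.

\bibitem[Daubechies(1988)]{daubechies1988}
I.~Daubechies. Orthonormal bases of compactly supported wavelets.
\emph{Communications on Pure and Applied Mathematics}, 41, 1988.

\bibitem[Davezies et~al.(2021)]{davezies2021}
L.~Davezies, X.~D'Haultf{\oe}uille, and L.~Laage. Identification and estimation
of average causal effects in fixed effects logit models. arXiv:2105.00879, 2021.

\bibitem[Harish-Chandra(1957)]{hc1957}
Harish-Chandra. Differential operators on a semisimple Lie algebra.
\emph{American Journal of Mathematics}, 79, 1957.

\bibitem[Harris(1990)]{harris1990}
L.~Harris. Statistical properties of the Roll serial covariance bid/ask spread
estimator. \emph{Journal of Finance}, 45, 1990.

\bibitem[Jacod et~al.(2017)]{jacod2017}
J.~Jacod, Y.~Li, and X.~Zheng. Statistical properties of microstructure noise.
\emph{Econometrica}, 85, 2017.

\bibitem[Jahan-Parvar and Zikes(2023)]{jahan2023}
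M.~R. Jahan-Parvar and F.~Zikes. When do low-frequency measures really measure
effective spreads? Evidence from equity and foreign exchange markets.
\emph{Review of Financial Studies}, 36, 2023.

\bibitem[Lepski et~al.(1999)]{lepski1999}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a
regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem[Li and Linton(2022)]{li2022}
Z.~M. Li and O.~Linton. A ReMeDI for microstructure noise. \emph{Econometrica},
90, 2022.

\bibitem[Macdonald(1995)]{macdonald1995}
I.~G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Second edition,
Oxford University Press, 1995.

\bibitem[McSwiggen(2018)]{mcswiggen2018}
C.~McSwiggen. The Harish-Chandra integral: An introduction with examples.
arXiv:1806.11155, 2018.

\bibitem[Rana et~al.(2026)]{rana2026}
A.~Rana, S.~R. Iyer, and S.~Juneja. Bias correcting transaction cost models for
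characteristic function based estimators. arXiv:2610.25445, 2026.

\bibitem[Roll(1984)]{roll1984}
R.~Roll. A simple implicit measure of the effective bid-ask spread in an
efficient market. \emph{Journal of Finance}, 39, 1984.

\bibitem[Vinayak et~al.(2019)]{vinayak2019}
R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~Kakade. Maximum likelihood estimation
for learning populations of parameters. \emph{International Conference on Machine
Learning}, 2019.
\end{thebibliography}

\end{document}
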